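# Exact Recovery on Manifolds and Low-Rank Tensors by Convex Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether convexity costs measurements in compressed sensing when the signal model is curved. We show that every compact $k$-dimensional $C^2$ manifold with reach $\tau$ and volume $V$ admits a convex regularizer that recovers each of its points exactly from $O(k+\log(V/(\omega_k\tau^k)))$ Gaussian measurements, where $\omega_k$ is the volume of the unit $k$-ball. This number is independent of the ambient dimension, matches the known bound for nonconvex decoding, and is optimal among convex regularizers up to a constant. The same theorem gives norms that recover Tucker tensors, tensor trains, and simultaneously sparse and low-rank matrices from nearly as few measurements as they have parameters, with no incoherence or conditioning assumption. The regularizers are built from optimal transport potentials, and we do not claim that they are efficiently computable. Curvature control is necessary: there is a curve, of class $C^{1,\alpha}$ for every $\alpha<1$, on which every convex regularizer needs as many measurements as the ambient dimension.

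## 1 Introduction

Convex regularization is a standard way to use prior structure in learning and signal recovery. The $\ell_1$ norm recovers sparse vectors [7], and the nuclear norm recovers low-rank matrices [25], from a number of random measurements close to the number of parameters. For many other models, the known methods with comparable guarantees are nonconvex. Examples include manifolds [4, 10], generative networks [6], and low-rank tensors [18, 24].

We consider a signal $x$ in a known set $\Sigma\subset\mathbb R^d$, observed through $y=Ax+\xi$. The matrix $A\in\mathbb R^{m\times d}$ has independent $N(0,1)$ entries, and $\xi$ is noise. The estimator is

$$
\hat x\in\operatorname*{argmin}_{z\in\mathbb R^d}\ \phi(z)+\|Az-y\|, \tag{1}
$$

where $\phi:\mathbb R^d\to\mathbb R$ is convex and depends only on $\Sigma$. Traonmilin, Gribonval and Vaiter [31] pose the general problem of finding the best such $\phi$ for a given model. We ask how many measurements the best $\phi$ needs.

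For curved models, existing results leave large gaps. A tensor of order $K$, side $n$ and Tucker rank $r$ has at most $Knr+r^K$ parameters. Mu, Huang, Wright and Goldfarb [18] showed that the sum of nuclear norms needs $\Omega(rn^{K-1})$ measurements, and their improved regularizer uses $O(r^{\lfloor K/2\rfloor}n^{\lceil K/2\rceil})$. Even the tensor nuclear norm, which is NP-hard to evaluate, leads to bounds of order $r^2n$ for $K=3$ [23, 32]. For rank-$r$ matrices of side $n$ with $q$ nonzero rows and columns, Oymak et al. [21] showed that combinations of the usual norms need $\Omega(\min\{q^2,rn\})$ measurements, although $O(rq+q\log(en/q))$ suffice without convexity. For general manifolds, we know of no convex counterpart of the guarantees in [4, 10]. These works leave open whether the gaps are due to the particular regularizers or to convexity itself.

We show that convexity is not the cause. The contributions are the following.

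- We introduce *patches*, a scale-invariant class of curved sets. Any union of $N$ patches of dimension at most $k$ has a convex regularizer needing $O(k+\log N)$ measurements (Theorem 2.3).
- We deduce exact convex recovery on manifolds of positive reach and on smooth generative models, with no dependence on $d$ (Section 4.1).
- We obtain norms needing $O(K(nr+r^K)\log(Kr))$ measurements for Tucker tensors, $O(Knr^2\log(Kr))$ for tensor trains, and $O(rq\log(2r)+q\log(en/q))$ for sparse low-rank matrices (Section 4.2).
- We prove that the manifold bound is optimal, and that no compression is possible in general under $C^{1,\alpha}$ smoothness with $\alpha<1$ (Section 5).

The results concern the number of measurements, not running time. As in [1, 9], one regularizer serves the whole model, and each signal is recovered with high probability over $A$.

## 2 Formulation via Subdifferentials

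Throughout, $g$ is a standard Gaussian vector in $\mathbb R^d$ with law $\gamma$. The norm $\|\cdot\|$ is Euclidean, $B_R$ is the closed centered ball of radius $R$, and $\mathrm{vol}_k$ is $k$-dimensional volume. The letter $C$ denotes an absolute constant. Appendix A states the three classical inequalities that we use.

### 2.1 Gaussian distance to the subdifferential

For a nonempty closed convex set $F$ and a convex function $\phi:\mathbb R^d\to\mathbb R$, put

$$
D(F):=\mathbb E\,\mathrm{dist}^2(g,F),\qquad D_\phi(x):=D(\partial\phi(x)).
$$

This quantity is known to control recovery and denoising [1, 9, 20, 29]. We use the following form, proved in Appendix A.

**Proposition 2.1.** *Fix $x\in\mathbb R^d$.*

*(a) If $m\ge16(D_\phi(x)+1)$, then with probability at least $1-2e^{-m/30}$ the following holds for all $\xi$. Problem (1) has a solution, and every solution satisfies $\|\hat x-x\|\le6\|\xi\|/\sqrt m$. In particular, recovery is exact when $\xi=0$.*

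*(b) For every $\sigma>0$, $\ \mathbb E\|\mathrm{prox}_{\sigma\phi}(x+\sigma g)-x\|^2\le\sigma^2D_\phi(x)$.*

A signal $x'$ near $x$ is covered by adding $A(x'-x)$ to the noise. It therefore suffices to find one $\phi$ for which $D_\phi$ is small on all of $\Sigma$.

### 2.2 Patches and the main theorem

For a subspace $T_x$, write $P_x$ for the orthogonal projection onto it, and $P_x^\perp=I-P_x$.

**Definition 2.2.** A set $E\subset\mathbb R^d$ is a *patch of dimension* $k\ge1$ if there are $k$-dimensional subspaces $T_*$ and $T_x$, and vectors $c_x$ $(x\in E)$, such that for all $x,y\in E$:

- **(T)** $\|P_x-P_*\|_{\rm op}\le1/2$.
- **(B)** $\|c_x\|\le1/2$.
- **(SM)** $\langle c_x-c_y,x-y\rangle\ge\|P_x^\perp(x-y)\|+\|P_y^\perp(x-y)\|$.

The sharp monotonicity condition (SM) holds whenever some convex function $f$ satisfies

$$
\partial f(x)\supset c_x+(T_x^\perp\cap B_1)\qquad(x\in E). \tag{2}
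$$

Indeed, (2) gives $f(y)-f(x)\ge\langle c_x,y-x\rangle+\|P_x^\perp(y-x)\|$, and we add the same inequality with $x$ and $y$ exchanged. Condition (2) is a quantitative form of the sharpness condition in partial smoothness [16].

Subtracting a common vector from the $c_x$ preserves (SM). A set satisfying (2) can thus be cut into patches by rounding the pair $(P_x,c_x)$ to constant accuracy. The point $x$ itself is never rounded.

**Theorem 2.3.** *Let $\Sigma\subset\mathbb R^d$ be a union of $N$ patches of dimension at most $k$. There is a Lipschitz convex function $\phi:\mathbb R^d\to\mathbb R$ such that*

$$
D_\phi(x)\le7k+4\log N\qquad\text{for every }x\in\Sigma.
$$

*If $t\Sigma=\Sigma$ for all real $t\neq0$, then $\phi$ can be chosen to be a norm.*

The patches may be unbounded and may intersect in any way. The function $f$ in (2) may itself be a poor regularizer. In Section 4.2 it is the sum of nuclear norms.

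## 3 Analysis of Transport Cells

### 3.1 Cells of the transport potential

Let $S\subset\Sigma$ be finite. For $a\in\mathbb R^S$ and $x\in S$, define the cell

$$
F_x(a):=\{s\in\mathbb R^d:\ \langle s,y-x\rangle\le a_y-a_x\ \text{ for all }y\in S\}.
$$

When all cells are nonempty, $F_x(a)$ is the subdifferential at $x$ of the largest convex function with values $a$ on $S$.

For every positive probability vector $\nu$ on $S$, there is $a$ such that

$$
\gamma(F_x(a))=\nu(x)\qquad(x\in S). \tag{3}
$$

This is semidiscrete optimal transport from $\gamma$ to $\nu$ [2]. To verify it, minimize

$$
a\mapsto\mathbb E\max_{x\in S}(\langle g,x\rangle-a_x)+\sum_x\nu(x)a_x.
$$

This function is unchanged by adding a constant to $a$, and it is at least $\sum_x\nu(x)(a_x-\min a)$. It therefore has a minimizer, and its partial derivatives are $\nu(x)-\gamma(F_x(a))$.

Talagrand's inequality gives $D(F)\le2\log(1/\gamma(F))$. With (3), this bounds the average of $D(F_x(a))$ by twice the entropy of $\nu$, which can diverge as $S$ fills a continuum. We need a bound independent of $|S|$. We obtain it by showing that a cell far from $g$ has a large tangential slice, and that the slices cannot all be large.

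### 3.2 A slice inequality

**Lemma 3.1.** *Let $F\subset\mathbb R^d$ be closed and convex with $\gamma(F)>0$, and let $T$ be a subspace of dimension $k\ge1$. There is $\bar v\in T^\perp$ such that*

$$
\gamma(F)\exp\Big(\frac{D(F)-k}{4}\Big)\le(2\pi)^{-k/2}\int_{F\cap(\bar v+T)}e^{-\|s\|^2/4}\,d\mathrm{vol}_k(s).
$$

*Proof.* Put $p=\gamma(F)$. Let $U+W$ have law $\gamma$ conditioned on $F$, with $U\in T$ and $W\in T^\perp$. For $v\in T^\perp$, let $F(v)=\{u\in T:u+v\in F\}$ and

$$
f(v)=(2\pi)^{-k/2}\int_{F(v)}e^{-\|u\|^2/2}du,\qquad b(v)=(2\pi)^{-k/2}\int_{F(v)}e^{-\|u\|^2/4}du.
$$

The law of $W$ has density $f/p$ with respect to the standard Gaussian on $T^\perp$. Its relative entropy is $H=\mathbb E\log(f(W)/p)\le\log(1/p)$.

By Talagrand's inequality, we can couple $(U,W)$ with a standard Gaussian $g_\perp$ on $T^\perp$ so that $\mathbb E\|W-g_\perp\|^2\le2H$. Add to $g_\perp$ an independent standard Gaussian on $T$. Since $U+W\in F$, we obtain, with $\bar v:=\mathbb EW$,

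$$
D(F)\le k+\mathbb E\|U\|^2+2H,\qquad\|\bar v\|^2\le2H. \tag{4}
$$

Next, $b(W)/f(W)=\mathbb E[e^{\|U\|^2/4}\mid W]$. Conditional Jensen's inequality gives

$$
\mathbb E\log b(W)\ge\log p+H+\tfrac14\mathbb E\|U\|^2.
$$

Because $F$ is convex, $b$ is log-concave by Prékopa's theorem. Hence $\log b(\bar v)\ge\mathbb E\log b(W)$. By (4), the logarithm of the right-hand side of the lemma is

$$
\log b(\bar v)-\tfrac14\|\bar v\|^2\ \ge\ \log p+\tfrac14\big(2H+\mathbb E\|U\|^2\big)\ \ge\ \log p+\tfrac14(D(F)-k).\qquad\square
$$

### 3.3 Packing the slices

Slices of different cells lie in different affine subspaces. Condition (SM) lets us move them into one subspace without overlap.

**Lemma 3.2.** *Let $E$ be a patch of dimension $k$, and let $a\in\mathbb R^S$. For each $x\in S\cap E$, choose any $v_x\in T_x^\perp$ and put $Z_x=F_x(a)\cap(v_x+T_x)$. Then*

$$
\sum_{x\in S\cap E}(2\pi)^{-k/2}\int_{Z_x}e^{-\|s\|^2/4}\,d\mathrm{vol}_k(s)\le(3\sqrt2)^k.
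$$

*Proof.* We first show that, for every $R>0$,

$$
\sum_{x\in S\cap E}\mathrm{vol}_k(Z_x\cap B_R)\le\omega_k(3R)^k. \tag{5}
$$

**Projection onto $T_*$.** By (T), every $w\in T_*$ satisfies $\|P_x^\perp w\|\le\|w\|/2$, and hence $\|P_xw\|\ge(\sqrt3/2)\|w\|$. So $P_x:T_*\to T_x$ is bijective. For $z\in\mathbb R^d$, let $\Pi_xz$ be the unique $w\in T_*$ with $P_xw=P_xz$. Then $\Pi_xz-z\in T_x^\perp$, and

$$
\|\Pi_xz\|\le\tfrac2{\sqrt3}\|z\|,\qquad\|\Pi_xz-z\|\le\tfrac1{\sqrt3}\|P_xz\|+\|P_x^\perp z\|\le\tfrac2{\sqrt3}\|z\|.
$$

For $s\in Z_x\cap B_R$, define $\Psi_x(s)=\Pi_x(s+3Rc_x)$. By (B), $\|s+3Rc_x\|\le5R/2$. Therefore $\Psi_x(s)\in T_*\cap B_{3R}$, and

$$
\Psi_x(s)=s+3Rc_x+\eta,\qquad\eta\in T_x^\perp,\quad\|\eta\|\le5R/\sqrt3.
$$

The map $\Psi_x$ is affine. Its linear part on $T_x$ is the inverse of the contraction $P_x|_{T_*}$, so it does not decrease $k$-dimensional volume.

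**Disjointness.** Suppose that $\Psi_x(s)=\Psi_y(s')$ with $x\ne y$. Take the inner product of the difference with $x-y$ and apply (SM):

$$
0\ge\langle s-s',x-y\rangle+\Big(3-\frac5{\sqrt3}\Big)R\,\big(\|P_x^\perp(x-y)\|+\|P_y^\perp(x-y)\|\big).
$$

The definition of the cells gives $\langle s,x-y\rangle\ge a_x-a_y\ge\langle s',x-y\rangle$. Since $3>5/\sqrt3$, both terms on the right are nonnegative, so both vanish. Thus $0\ne x-y\in T_x$ and $\langle s,x-y\rangle=a_x-a_y$. This confines $s$ to a proper affine subspace of $v_x+T_x$. After finitely many such null sets are removed, the images are disjoint subsets of $T_*\cap B_{3R}$. This proves (5).

**Integration.** We have $e^{-\|s\|^2/4}=\int_{\|s\|}^\infty\frac R2e^{-R^2/4}dR$. Integrating (5) against $\frac R2e^{-R^2/4}$ yields

$$
\sum_x\int_{Z_x}e^{-\|s\|^2/4}\,d\mathrm{vol}_k(s)\le3^k\int_{\mathbb R^k}e^{-\|w\|^2/4}dw=3^k(4\pi)^{k/2}.\qquad\square
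$$

### 3.4 Proof of Theorem 2.3

We use two elementary properties of $D$. First, averaging nearest points shows that

$$
D(\theta F+(1-\theta)F')\le\theta D(F)+(1-\theta)D(F')\qquad(0\le\theta\le1). \tag{6}
$$

Second, suppose that convex functions $\phi_j$ with a common Lipschitz constant converge pointwise to $\phi$, and that $x_j\to x$. Then

$$
D_\phi(x)\le\liminf_jD_{\phi_j}(x_j). \tag{7}
$$

Indeed, the projections of $g$ onto $\partial\phi_j(x_j)$ are bounded, and their limit points lie in $\partial\phi(x)$. Fatou's lemma then gives (7).

Put $\Delta=6.8k+4\log N$.

**Step 1: A bound on average.** Let $S\subset\Sigma$ be finite, let $\nu$ be a positive probability vector on $S$, and choose $a$ as in (3). Assign each $x\in S$ to one patch containing it. Apply Lemma 3.1 to $F_x(a)$ and the corresponding $T_x$, and sum over each patch with Lemma 3.2. This gives

$$
\sum_{x\in S}\nu(x)\exp\Big(\frac{D(F_x(a))-k}4\Big)\le N(3\sqrt2)^k.
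$$

Since $1+4\log(3\sqrt2)<6.8$, Jensen's inequality yields

$$
\sum_{x\in S}\nu(x)D(F_x(a))\le\Delta. \tag{8}
$$

**Step 2: A bound at every point of $S$.** Let $\mathcal C$ be the set of $u\in\mathbb R^S$ for which some $a$ has nonempty cells and satisfies $D(F_x(a))\le u_x$ for all $x$. We have

$$
F_x(\theta a+(1-\theta)a')\supset\theta F_x(a)+(1-\theta)F_x(a'),
$$

so $\mathcal C$ is convex by (6). It is nonempty by Step 1.

Suppose that $\mathcal C$ misses the open convex set $\{u:\max_xu_x<\Delta+0.05\}$. Separation gives a probability vector $\rho$ with $\sum_x\rho(x)u_x\ge\Delta+0.05$ on $\mathcal C$. Apply (8) with $\nu=(1-\varepsilon)\rho+\varepsilon/|S|$. Since $D\ge0$, we get $(1-\varepsilon)(\Delta+0.05)\le\Delta$, which is false for small $\varepsilon$. Hence some $a$ has nonempty cells $F_x=F_x(a)$ with $D(F_x)<\Delta+0.05$ for all $x\in S$.

**Step 3: A Lipschitz constant independent of $S$.** Put $R_1=\sqrt{\Delta+1}$. Convexity of the distance gives $\mathrm{dist}(0,F_x)\le R_1$. The projection of $g$ onto $F_x$ therefore has norm at most $R_1+\|g\|$.

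Choose $R_0$, depending only on $d$ and $\Delta$, such that $\mathbb E[(\|g\|+R_1)^2\mathbf 1_{\|g\|>R_0}]\le0.05$. With $\Lambda=R_0+R_1$, we obtain $D(F_x\cap B_\Lambda)\le\Delta+0.1$. Define

$$
\phi_S(z)=\max_{x\in S}\ \max_{s\in F_x\cap B_\Lambda}\{a_x+\langle s,z-x\rangle\}.
$$

This function is convex and $\Lambda$-Lipschitz. For $x\in S$, it satisfies $\phi_S(x)=a_x$ and $\partial\phi_S(x)\supset F_x\cap B_\Lambda$.

**Step 4: Passage to $\Sigma$.** Take increasing finite sets $S_j\subset\Sigma$ whose union is dense in $\Sigma$. By the Arzelà–Ascoli theorem, a subsequence of $\phi_{S_j}-\phi_{S_j}(0)$ converges to a convex $\Lambda$-Lipschitz function $\phi$. Every $x\in\Sigma$ is a limit of points $x_j\in S_j$, so (7) gives $D_\phi(x)\le\Delta+0.1$. This proves the first assertion.

**Step 5: Norms.** Suppose that $t\Sigma=\Sigma$ for all $t\ne0$. For $t>0$, the function $z\mapsto(\phi(tz)-\phi(0))/t$ is $\Lambda$-Lipschitz and has subdifferential $\partial\phi(tx)$ at $x$. It therefore obeys the same bound on $\Sigma$. By (7), so does its limit $\psi$ as $t\downarrow0$, which is sublinear. By (6) and the symmetry of $g$, so does the seminorm $(\psi(z)+\psi(-z))/2$.

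Adding $\varepsilon\|z\|$ gives a norm and increases $\sqrt{D}$ by at most $\varepsilon$ at each point. For small $\varepsilon$, the resulting bound is at most $\Delta+0.2\le7k+4\log N$. $\square$

## 4 Manifolds, Generative Models, and Tensors

### 4.1 Manifolds and smooth generators

The reach of a closed set is the supremum of the radii within which every point has a unique nearest point in the set.

**Corollary 4.1.** *Let $M\subset\mathbb R^d$ be a compact $C^2$ submanifold without boundary, of dimension $k\ge1$, reach $\tau$ and volume $V$. There is a convex $\phi$ such that*

$$
D_\phi(x)\le14k+4\log\frac{V}{\omega_k\tau^k}\qquad(x\in M).
$$

*Proof.* Let $T_x$ be the tangent space. We use three known estimates:

- $\|P_x^\perp(y-x)\|\le\|y-x\|^2/(2\tau)$ for $x,y\in M$ [11, Theorem 4.18].
- $\|P_x-P_y\|_{\rm op}\le\|x-y\|/\tau$ for $x,y\in M$ [5].
- $\mathrm{vol}_k(M\cap(x+B_\rho))\ge(1-\rho^2/(4\tau^2))^{k/2}\omega_k\rho^k$ for $x\in M$ and $\rho\le\tau/4$ [19, Lemma 5.3].

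By the first two, $M\cap(x_0+B_{\tau/2})$ is a patch for each $x_0\in M$, with $T_*=T_{x_0}$ and $c_x=(x-x_0)/\tau$. Take a maximal set of centers at mutual distances greater than $\tau/2$. Their patches cover $M$. The third estimate with $\rho=\tau/4$ bounds their number by $5^kV/(\omega_k\tau^k)$. Apply Theorem 2.3 and use $4\log5<7$. $\square$

With Proposition 2.1(a), this gives the same order of measurements as the embedding theorem of Eftekhari and Wakin [10], whose decoder searches over $M$. Proposition 2.1(b) gives a nonexpansive denoiser for $M$ whose risk bound is independent of $d$ at every noise level.

The next result allows the model to intersect itself.

**Corollary 4.2.** *Let $G$ be a $C^1$ map from the unit ball of $\mathbb R^k$ to $\mathbb R^d$. Suppose that its Jacobian $G'$ is $L$-Lipschitz and bounded by $L>0$ in operator norm. For every $\kappa\ge1$, there is a convex $\phi$ such that*

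$$
D_\phi(G(u))\le21k+8k\log\kappa
$$

*whenever the $k$-th singular value of $G'(u)$ is at least $L/\kappa$.*

*Proof.* Patches are invariant under dilation, so assume $L=1$. Put $\delta=1/(8\kappa^2)$. Partition the admissible latent points into at most $(1+4/\delta)^k\le(33\kappa^2)^k$ classes of diameter at most $\delta$.

Fix a class and a point $u_0$ in it. For $u,v$ in the class, write $x=G(u)$, $y=G(v)$ and $x_0=G(u_0)$. Taylor's formula gives $\|y-x-G'(u)(v-u)\|\le\|v-u\|^2/2$. Hence $\|y-x\|\ge\|v-u\|/(2\kappa)$, and $G$ is injective on the class.

With $T_x=\operatorname{ran}G'(u)$, we obtain $\|P_x^\perp(y-x)\|\le2\kappa^2\|y-x\|^2$. Thus $c_x=4\kappa^2(x-x_0)$ satisfies (SM) and (B). Finally, $\|P_x-P_{x_0}\|_{\rm op}=\|P_{x_0}^\perp P_x\|_{\rm op}\le\kappa\delta$, which gives (T). Apply Theorem 2.3 and use $4\log33<14$. $\square$

### 4.2 Low-rank tensors

Sets of low-rank tensors have zero reach, and their parametrizations degenerate near tensors of lower rank. Theorem 2.3 nevertheless applies to the entire set.

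Let $K\ge2$ and $1\le r\le n$. Let $\mathcal T$ be a nonempty family of nonempty proper subsets of $[K]=\{1,\dots,K\}$, any two of which are nested or disjoint. For $x\in(\mathbb R^n)^{\otimes K}$, the unfolding $x_{(\alpha)}$ is the matrix whose rows are indexed by the modes in $\alpha$ and whose columns are indexed by the other modes. Define

$$
\Sigma_{\mathcal T,r}=\{x:\ \operatorname{rank}x_{(\alpha)}\le r\ \text{ for all }\alpha\in\mathcal T\}.
$$

Put $\mathcal T^+=\mathcal T\cup\{[K]\}$. The *children* of $\alpha\in\mathcal T^+$ are the maximal members of $\mathcal T$ strictly contained in $\alpha$. Let $b_\alpha$ be their number, and let $\ell_\alpha$ be the number of modes of $\alpha$ that belong to no child. The core of the tensor network at $\alpha$ has $p_\alpha$ entries, where

$$
p_\alpha=r^{b_\alpha+1}n^{\ell_\alpha}\quad(\alpha\in\mathcal T),\qquad p_{[K]}=r^{b_{[K]}}n^{\ell_{[K]}}.
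$$

Set $Q=\sum_{\alpha\in\mathcal T^+}(1+b_\alpha)p_\alpha$.

**Proposition 4.3.** *The set $\Sigma_{\mathcal T,r}$ is a union of at most $1+(164K^2\sqrt r)^{2Q}$ patches of dimension at most $Q$.*

Appendix B proves this by verifying (2) for the sum of the nuclear norms of the unfoldings. Only singular subspaces and polar factors are rounded, so no condition number appears.

**Theorem 4.4.** *There is a norm $\phi$ with $D_\phi(x)\le CQ\log(Kr)$ for every $x\in\Sigma_{\mathcal T,r}$. In particular:*

| Format | $\mathcal T$ | Bound on $D_\phi$, up to an absolute constant |
|---|---|---|
| Tucker | all singletons | $K(nr+r^K)\log(Kr)$ |
| Tensor train | $[1],\dots,[K-1]$ | $Knr^2\log(Kr)$ |
| Hierarchical Tucker | a binary dimension tree without its root | $K(nr+r^3)\log(Kr)$ |

*For $r\le q\le n$, there is also a norm with*

$$
D_\phi(x)\le C\big(rq\log(2r)+q\log(en/q)\big)
$$

*for every $n\times n$ matrix $x$ of rank at most $r$ with at most $q$ nonzero rows and at most $q$ nonzero columns.*

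*Proof.* The first claim follows from Proposition 4.3 and Theorem 2.3. In the three formats, $Q$ is at most $Knr+(K+1)r^K$, $\ 2Knr^2$, and $Knr+3Kr^3$, respectively.

The matrix model is a union of $\binom nq^2$ isometric copies of the $q\times q$ matrices of rank at most $r$. Proposition 4.3 applies to each copy with $K=2$, $\mathcal T=\{\{1\}\}$ and $Q=3rq$. Apply Theorem 2.3 to all the resulting patches together. $\square$

For fixed $K$, these bounds are within a factor $O(\log(2r))$ of the nonconvex bounds in [18, 21]. For tensor trains and the hierarchical format, they have the order of the restricted isometry bounds in [24].

## 5 Limits of Convex Recovery

We say that $\phi$ *recovers $x$ from $A$* if $x$ is the unique minimizer of $\phi$ on $\{z:Az=Ax\}$. Exact noiseless recovery by (1), with any positive multiple of $\phi$, implies this property. The two results below are proved in Appendix C.

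**Theorem 5.1.** *Let $d\ge3$ and $0<\varepsilon<1/2$. There is an embedded closed curve $\Gamma:\mathbb R/2\pi\mathbb Z\to\mathbb R^d$, of class $C^{1,\alpha}$ for all $\alpha<1$ and within $\varepsilon$ of a unit circle in $C^1$ norm, with the following property. For every convex $\phi:\mathbb R^d\to\mathbb R$, almost every $t$, and every $m<d$,*

$$
\mathbb P\big(\phi\text{ recovers }\Gamma(t)\text{ from }A\big)=0.
$$

The unit secants of this curve are within $O(\varepsilon)$ of a fixed plane. For sufficiently small $\varepsilon$, two Gaussian measurements are therefore injective on it with probability at least $0.99$. Here convexity raises the number of measurements from $2$ to $d$. In particular, Corollary 4.1 cannot be deduced from covering numbers or stable embedding alone.

**Proposition 5.2.** *There is an absolute constant $n_0$ such that the following holds for all $k\ge1$ and $n\ge\max\{k+1,n_0\}$. There is a compact smooth $k$-dimensional manifold $M\subset\mathbb R^n$ with $V/(\omega_k\tau^k)\le4n^2$ such that, for every convex $\phi$ and every $m\le\max\{k,\frac14\log n\}$, some point of $M$ is recovered with probability at most $1/2$.*

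Thus both terms in Corollary 4.1 are needed.

## 6 Related work

**Convex geometry of recovery.** The analysis through Gaussian distances follows [1, 9, 20, 29]. The closest precedent for our construction is the treatment of vertex-transitive polytopes by Chandrasekaran, Recht, Parrilo and Willsky [9]. Their normal cones have equal measure, and isoperimetry turns this into a bound logarithmic in the number of vertices. We prescribe the measures of the cells by transport [2], and Lemmas 3.1 and 3.2 remove the dependence on the number of points. Fukumizu et al. [12] use a tangent–normal decomposition of the subdifferentials of a transport potential. They show that these sets almost surely have the dimension of the normal space when the potential is $C^2$ on the target manifold. We use such a decomposition for discrete cells, with no smoothness assumption on the potential.

**Manifolds and generative priors.** Stable embeddings of manifolds are established in [4, 10], and approximate recovery through piecewise linear models is studied in [14]. For generative priors, [6] analyzes a nonconvex least-squares problem, and [13] studies its landscape for random networks. Embedding theorems hold simultaneously for all signals, which is stronger in this respect than Proposition 2.1(a).

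**Tensors and simultaneous structure.** The lower bounds of [18, 21] concern combinations of prescribed norms. Theorem 4.4 shows that they do not extend to all norms. Richard, Obozinski and Vert [26] introduced an atomic norm for sparse low-rank matrices and bounded its statistical dimension at rank-one atoms. Our bound covers every rank and all magnitudes of the entries. There is evidence of computational barriers in related tensor problems [3], and our results do not address them.

**Optimal regularizers.** The work [31] proves optimality of the $\ell_1$ and nuclear norms for criteria based on restricted isometry. It also proposes the worst-case statistical dimension as a criterion, which Theorem 2.3 bounds from above. The works [15, 17] optimize a likelihood-type criterion for a data distribution. The barriers to convex penalties in [8, 28] concern exact asymptotic risk with a proportional number of measurements, and are compatible with our bounds.

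## 7 Conclusions

Convex regularizers attain the nonconvex order of measurements on manifolds of positive reach. For the standard low-rank tensor formats of fixed order, they attain it up to a logarithm of the rank. Just below $C^{1,1}$ smoothness, convex recovery can fail completely. It remains open when one Gaussian matrix can serve all signals simultaneously, whether the logarithm in Theorem 4.4 is needed, and for which models a regularizer with these guarantees can be evaluated efficiently.

## A Classical inequalities and proof of Proposition 2.1

**Talagrand's inequality [27].** If the law of $W$ has relative entropy $H$ with respect to the standard Gaussian, then $W$ can be coupled with a standard Gaussian $g$ so that $\mathbb E\|W-g\|^2\le2H$.

**Prékopa's theorem [22].** If $f(u,v)$ is log-concave, then so is $v\mapsto\int f(u,v)\,du$.

**Gordon's inequality, in the form of [30].** Let $h$ and $w$ range over compact subsets of $\mathbb R^d$ and $\mathbb R^m$, and let $\psi$ be continuous. Let $g\in\mathbb R^d$ and $g'\in\mathbb R^m$ be independent standard Gaussians. For every $\theta\in\mathbb R$,

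$$
\mathbb P\Big(\min_h\max_w\{\langle w,Ah\rangle+\psi(h,w)\}<\theta\Big)\le2\,\mathbb P\Big(\min_h\max_w\{\|h\|\langle g',w\rangle+\|w\|\langle g,h\rangle+\psi(h,w)\}\le\theta\Big).
$$

*Proof of Proposition 2.1.* (a) The set $F=\partial\phi(x)$ is compact. Apply Gordon's inequality on the two unit spheres with $\psi(h,w)=\max_{s\in F}\langle s,h\rangle$. The min–max on the right is at least

$$
Y=\|g'\|-\mathrm{dist}(-g,F).
$$

This is a $\sqrt2$-Lipschitz function of $(g,g')$, and $\mathbb EY\ge\sqrt{m-1}-\sqrt{D(F)}\ge0.71\sqrt m$. Gaussian concentration gives $\mathbb P(Y\le\sqrt m/3)\le e^{-m/30}$. By homogeneity and the subgradient inequality, with probability at least $1-2e^{-m/30}$,

$$
\phi(x+h)-\phi(x)+\|Ah\|\ge\tfrac13\sqrt m\,\|h\|\qquad\text{for all }h.
$$

On this event the objective in (1) is coercive. A minimizer $x+h$ satisfies $\phi(x+h)+\|Ah-\xi\|\le\phi(x)+\|\xi\|$. Hence $\frac13\sqrt m\|h\|\le2\|\xi\|$.

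(b) For $s\in F$, we have $\mathrm{prox}_{\sigma\phi}(x+\sigma s)=x$. Nonexpansiveness of the proximal map bounds the error by $\sigma\|g-s\|$. Minimize over $s$, square, and take expectations. $\square$

## B Proof of Proposition 4.3

The set $\{0\}$ is a patch. We treat the nonzero tensors $x\in\Sigma_{\mathcal T,r}$. Put $t=|\mathcal T|\le2K$.

For $\alpha\subset[K]$, let $\mathcal H_\alpha$ be the tensor product of the modes in $\alpha$, and let $\mathcal U_\alpha\subset\mathcal H_\alpha$ be the column space of $x_{(\alpha)}$. This space consists of the contractions of $x$ over the modes in $\alpha^c$. Since $x\in\mathcal U_\beta\otimes\mathcal H_{\beta^c}$ for every $\beta$,

$$
\mathcal U_\alpha\subset\mathcal U_\beta\otimes\mathcal H_{\alpha\setminus\beta}\qquad(\beta\subset\alpha). \tag{9}
$$

Let $\mathsf J_\alpha$ be the orthogonal projection onto $\mathcal U_\alpha\otimes\mathcal H_{\alpha^c}$. By (9), $\operatorname{ran}\mathsf J_\alpha\subset\operatorname{ran}\mathsf J_\beta$ when $\beta\subset\alpha$. Thus $\mathsf J_\alpha$ and $\mathsf J_\beta$ commute when $\alpha,\beta$ are nested or disjoint. Define

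$$
\mathsf N_\alpha=(I-\mathsf J_\alpha)(I-\mathsf J_{\alpha^c}),\qquad T_x=\bigcap_{\alpha\in\mathcal T}\ker\mathsf N_\alpha.
$$

**Step 1: The projections $\mathsf N_\alpha$, $\alpha\in\mathcal T$, commute.** Since $\mathsf N_\beta=\mathsf N_{\beta^c}$, it suffices to consider disjoint $\alpha$ and $\beta$. Write $\mathsf N_\alpha=I-\mathsf J_\alpha-\mathsf C_\alpha$, where $\mathsf C_\alpha=(I-\mathsf J_\alpha)\mathsf J_{\alpha^c}$ is an orthogonal projection. Then $\mathsf C_\alpha$ commutes with $\mathsf J_\beta$, and $\mathsf C_\beta$ commutes with $\mathsf J_\alpha$. Moreover,

$$
\operatorname{ran}\mathsf C_\alpha\subset\ker\mathsf J_\alpha,\qquad\operatorname{ran}\mathsf C_\beta\subset\operatorname{ran}\mathsf J_{\beta^c}\subset\operatorname{ran}\mathsf J_\alpha,
$$

so $\mathsf C_\alpha\mathsf C_\beta=\mathsf C_\beta\mathsf C_\alpha=0$. This proves the claim. Consequently,

$$
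P_x=\prod_{\alpha\in\mathcal T}(I-\mathsf N_\alpha),\qquad\|P_x^\perp h\|\le\sum_{\alpha\in\mathcal T}\|\mathsf N_\alpha h\|. \tag{10}
$$

**Step 2: Sharp monotonicity.** Let $\mathrm{sgn}_\alpha(x)$ be the tensor obtained by replacing each nonzero singular value of $x_{(\alpha)}$ by $1$. The standard formula for the subdifferential of the nuclear norm [25] shows that

$$
\mathrm{sgn}_\alpha(x)+(\operatorname{ran}\mathsf N_\alpha\cap B_1)
$$

is contained in the subdifferential of $z\mapsto\|z_{(\alpha)}\|_*$ at $x$. Put $f(z)=\sum_{\alpha\in\mathcal T}\|z_{(\alpha)}\|_*$ and $\tilde c_x=\sum_{\alpha\in\mathcal T}\mathrm{sgn}_\alpha(x)$. By (10),

$$
f(x+h)-f(x)\ge\langle\tilde c_x,h\rangle+\|P_x^\perp h\|\qquad\text{for all }h.
$$

This is (2), so the vectors $\tilde c_x$ satisfy (SM).

**Step 3: Dimension.** For $\alpha\in\mathcal T$, choose orthonormal bases of $\mathcal U_\alpha$ and $\mathcal U_{\alpha^c}$. Pad them with zero columns to obtain matrices $U_\alpha$ and $V_\alpha$ with $r$ columns. Set $V_{[K]}=1$. For $\alpha\in\mathcal T^+$, let

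$$
W_\alpha=\Big(\bigotimes_{\beta\text{ child of }\alpha}U_\beta\Big)\otimes I,
$$

where $I$ acts on the $\ell_\alpha$ remaining modes. The vector $(W_\alpha\otimes V_\alpha)^\top h$ has $p_\alpha$ entries.

Suppose that $h\in T_x$ and that all these vectors vanish. We prove $\mathsf J_\alpha h=h$ for $\alpha\in\mathcal T$ by induction from the leaves. If this holds for the children of $\alpha$, then $h\in\operatorname{ran}W_\alpha\otimes\mathcal H_{\alpha^c}$. Hence

$$
\mathsf J_{\alpha^c}h=(W_\alpha W_\alpha^\top\otimes V_\alpha V_\alpha^\top)h=0,
$$

and $0=\mathsf N_\alpha h=(I-\mathsf J_\alpha)h$. At the root we obtain $h=W_{[K]}W_{[K]}^\top h=0$. Therefore $\dim T_x\le\sum_\alpha p_\alpha\le Q$. Also $x\in T_x$, so $\dim T_x\ge1$.

**Step 4: Rounding.** Let $\pi$ be the parent of $\alpha\in\mathcal T$. By (9), we can write

$$
U_\alpha=W_\alpha R_\alpha,\qquad V_\alpha=\Big(V_\pi\otimes\bigotimes_{\beta\text{ sibling of }\alpha}U_\beta\otimes I\Big)R'_\alpha,\qquad\mathrm{sgn}_\alpha(x)_{(\alpha)}=U_\alpha R''_\alpha V_\alpha^\top.
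$$

The matrices $R_\alpha,R'_\alpha,R''_\alpha$ can be taken to have operator norm at most $1$. They have $p_\alpha$, $p_\pi$ and $r^2\le p_\alpha$ entries, respectively. The tuple of all these matrices thus lies in the unit ball of a normed space of dimension at most $2Q$, where the norm is the largest operator norm in the tuple.

Put $\delta=1/(10t^2\sqrt r)$. Partition this ball into at most

$$
(1+4/\delta)^{2Q}\le(164K^2\sqrt r)^{2Q}
$$

sets of diameter at most $\delta$, and group the tensors according to their tuples.

Each $U_\alpha$ or $V_\alpha$ is formed by products and tensor products of identities and at most $t$ matrices from the tuple. Within a class, it therefore varies by at most $t\delta$ in operator norm. So $\mathsf N_\alpha$ varies by at most $4t\delta$. By (10), $P_x$ varies by at most $4t^2\delta<1/2$, and in particular $\dim T_x$ is constant on the class.

The difference of two unfolded values of $\mathrm{sgn}_\alpha$ in a class has operator norm at most $(2t+1)\delta$ and rank at most $2r$. Hence $\tilde c_x$ varies by at most $5t^2\sqrt r\,\delta=1/2$ in Euclidean norm. Choose $x_0$ in the class, and take $T_*=T_{x_0}$ and $c_x=\tilde c_x-\tilde c_{x_0}$. Then (T), (B) and (SM) hold. $\square$

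## C Proofs of the lower bounds in Section 5

### C.1 Proof of Theorem 5.1

**Construction.** Let $\Gamma_0(t)=(\cos t,\sin t,0,\dots,0)$ and $h(\theta)=(\cos\theta,\cos2\theta,\dots,\cos d\theta)$. With $\lambda_j=2^{j!}$, define

$$
\Gamma(t)=\Gamma_0(t)+\sum_{j\ge j_0}j!\,\lambda_j^{-2}h(\lambda_jt).
$$

Implicit constants below may depend on $d$. The $j$-th term has $C^{1,\alpha}$ norm $O(j!\lambda_j^{\alpha-1})$, which is summable for every $\alpha<1$. Choose $j_0$ so that the sum has $C^1$ norm at most $\varepsilon$. A chord of the circle is at least $2/\pi$ times the shorter arc, and $\varepsilon<2/\pi$. Hence $\Gamma$ is an embedding.

Put $\delta_j=2\pi/\lambda_j$ and $\rho_j(t)=\Gamma(t+\delta_j)-\Gamma(t)-\delta_j\Gamma'(t)$. The contributions to $\rho_j$ are as follows.

- The circle and the terms of index $i<j$ contribute $O((j-1)!\,\lambda_j^{-2})$, by Taylor's formula.
- The term of index $j$ has period $\delta_j$, so it contributes exactly $-2\pi j!\,\lambda_j^{-2}h'(\lambda_jt)$.
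- The terms of index $i>j$ also have period $\delta_j$. They contribute $O(\lambda_j^{-1}\sum_{i>j}i!/\lambda_i)=o(\lambda_j^{-2})$.

Thus, uniformly in $t$,

$$
\frac{\lambda_j^2}{2\pi j!}\,\rho_j(t)=-h'(\lambda_jt)+o(1). \tag{11}
$$

**Every convex function is differentiable at almost every $\Gamma(t)$.** Let $\phi:\mathbb R^d\to\mathbb R$ be convex, and let $\sigma_t$ be the support function of $\partial\phi(\Gamma(t))$. The function $\sigma_t(v)$ is measurable in $t$ and uniformly Lipschitz in $v$.

The periodic function $f=\phi\circ\Gamma$ is Lipschitz. Wherever $f$ is differentiable, the subgradient inequality on both sides of $t$ gives $\langle s,\Gamma'(t)\rangle=f'(t)$ for all $s\in\partial\phi(\Gamma(t))$. At such points,

$$
f(t+\delta_j)-f(t)-\delta_jf'(t)\ge\sigma_t(\rho_j(t)).
$$

The left side integrates to zero over a period. By (11),

$$
\limsup_j\int_0^{2\pi}\sigma_t(-h'(\lambda_jt))\,dt\le0.
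$$

The Fejér sums of $\theta\mapsto\sigma_t(-h'(\theta))$ converge uniformly in $(t,\theta)$. Applying the Riemann–Lebesgue lemma to their coefficients, we obtain

$$
\int_0^{2\pi}\!\int_0^{2\pi}\sigma_t(-h'(\theta))\,d\theta\,dt\le0.
$$

Since $h'$ is odd, the double integral of $\sigma_t(h'(\theta))+\sigma_t(-h'(\theta))$ is also nonpositive. This integrand is nonnegative and continuous in $\theta$. For almost every $t$ it therefore vanishes for all $\theta$, which means that $\partial\phi(\Gamma(t))$ has zero width in every direction $h'(\theta)$. These vectors span $\mathbb R^d$, so the subdifferential is a single point.

**Failure of recovery.** Let $\mathcal K=\operatorname{argmin}\phi$. Apply the preceding result to $\phi$ and, if $\mathcal K\ne\emptyset$, to $\mathrm{dist}(\cdot,\mathcal K)$. For almost every $t$, these functions are differentiable at $x=\Gamma(t)$.

If $\nabla\phi(x)\ne0$, then $x$ minimizes $\phi$ on $x+\ker A$ only if $\nabla\phi(x)$ lies in the row space of $A$. This has probability zero when $m<d$.

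If $\nabla\phi(x)=0$, then $x\in\mathcal K$. Differentiability of the distance function forces the normal cone of $\mathcal K$ at $x$ to be $\{0\}$. So $x$ is interior to $\mathcal K$. Since $\ker A\ne\{0\}$, it is not the unique minimizer. $\square$

### C.2 Proof of Proposition 5.2

Let $M$ consist of $2n$ round $k$-spheres of radius $1/10$, one passing through each signed coordinate vector $\pm e_i$. Their mutual distances exceed $1$, so $\tau=1/10$. Moreover,

$$
\frac V{\omega_k\tau^k}=2n(k+1)\frac{\omega_{k+1}}{\omega_k}\le4n^2.
$$

Suppose that $m\le k$. Let $x$ maximize $\phi$ on one of the spheres. The affine hull of this sphere has dimension $k+1$, so almost surely it contains a line through $x$ that is parallel to $\ker A$ and not tangent to the sphere. This line meets the sphere at a second point $z$, and $\phi(z)\le\phi(x)$. Recovery fails.

Suppose that $m\le\frac14\log n$. Let $x=\pm e_i$ maximize $\phi$ over the signed coordinate vectors, and let $A'$ be $A$ without its $i$-th column. Apply Gordon's inequality to $A'^\top$, with the maximum taken over signed coordinate vectors:

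$$
\mathbb P\Big(\min_{\|w\|=1}\|A'^\top w\|_\infty<0.65\sqrt{\log n}\Big)\le2\,\mathbb P\Big(\|g\|_\infty-\|g'\|\le0.65\sqrt{\log n}\Big),
$$

where now $g\in\mathbb R^{n-1}$ and $g'\in\mathbb R^m$. With probability tending to one as $n\to\infty$, uniformly over these $m$, we have $\|g\|_\infty\ge1.3\sqrt{\log n}$ and $\|g'\|\le0.6\sqrt{\log n}$. Likewise, $\|Ax\|\le0.6\sqrt{\log n}$ with probability tending to one.

Hence, with probability at least $1/2$ for $n\ge n_0$, the image of the unit $\ell_1$ ball under $A'$ contains $Ax$. There is then a point $z\in\operatorname{conv}\{\pm e_j:j\ne i\}$ with $Az=Ax$. It satisfies $z\ne x$ and $\phi(z)\le\phi(x)$, so recovery fails. $\square$
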